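\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pro}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\ulp}{\mathrm{ulp}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\mop}{~\mathtt{op_m}~}
\newcommand{\iop}{~\mathrm{op}~}

\title{A Limit Law for the Termination of\\ Convergent Floating-Point Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic models of floating-point arithmetic draw a new rounding error at every operation. They cannot tell whether a loop that waits for its iterates to settle will stop, because near the end the same operands recur, and the same errors with them. We answer this question for actual round-to-nearest arithmetic, with the inputs as the only source of randomness. We treat linearly convergent loops in any dimension, and scalar loops of Newton type with a random start. We need explicit non-degeneracy assumptions, which we verify for dense polynomial systems with random coefficients and start. As the precision tends to infinity, the probability of termination converges. So do the laws of the centred running time, of the final error in ulps and of the limit cycle. The limit is described by a random map of the integer lattice. The main step is to show, by an argument about synchronizing automata, that the loop forgets its early rounding errors exactly. For linearly convergent loops it follows that a vanishing change of the starting point leaves the result bit-identical, with probability tending to one. Under a further independence condition, the limiting map has on average $1/\det(I-A)$ fixed points, where $A$ is the Jacobian of the loop body.
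\end{abstract}

\section{Introduction}

Rounding error analysis usually starts from one of two descriptions of a machine operation with unit roundoff $u$:
\begin{align}
a\mop b&=(a\iop b)(1+\delta), & |\delta|&\le u,\label{eq:worst}\\
a\mop b&=(a\iop b)(1+\delta), & \delta&\sim dist.\label{eq:model}
\end{align}
The first leaves $\delta$ to an adversary \cite{higham}, and the second samples it. Dahlqvist, Salvia and Constantinides \cite{dsc} derived $dist$ from the distribution of the inputs, and used \eqref{eq:model} to read numerical programs as probabilistic programs in the sense of Kozen \cite{kozen}. Their language has assignments, sequencing and conditionals, but it leaves out Kozen's \texttt{while} loop. This paper is about a basic numerical use of that construct, which is to iterate until the result settles:
\begin{equation}\label{eq:loop}
\begin{aligned}
&\mathtt{repeat}\quad y_{\mathrm{old}}:=y;\quad y:=G(y,x)\\
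&\mathtt{until}\quad |y-y_{\mathrm{old}}|\le\tau\,\ulp(y).
\end{aligned}
\end{equation}
The test is componentwise and $\tau\ge0$ is an integer, so $\tau=0$ asks for equality. When the data $x$ are random, one would like to know: \textit{How likely is the loop to stop? When does it stop, and with what error? If it does not stop, which cycle does it enter?}

Neither model answers these questions. Take $G=ay+b$, evaluated by one fused multiply-add, where $(a,b)$ has a density and $a$ is uniform on $(-1,0)$. With independent samples from the typical distribution of \cite{dsc}, model \eqref{eq:model} says that the loop stops with probability $0$ if $\tau=0$, and with probability $1$ if $\tau\ge1$. We shall see that for $\tau=0$ the true probability tends to $\log(128/27)-1\approx0.556$ as the precision grows, and that the limit is below $1$ for every $\tau$.

The difficulty is that the number of iterations grows with the precision, while all of them are driven by the same few random inputs. Contraction reduces the effect of an old error to a few ulps. At that scale rounding is discontinuous, and one ulp can decide the fate of the loop. A priori, the outcome therefore depends on every rounding error since the start. We prove that it does not. Under Assumptions 0--3 of \S\ref{sec:loops}, which ask for convergence in real arithmetic and exclude certain algebraic coincidences, we obtain three results.
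\begin{enumerate}
\item The whole final phase of the loop, including its termination, has a limit law as the precision tends to infinity (Theorem~\ref{thm:limit}). This covers linear convergence in any dimension, and Newton-type iterations in one variable with a random start.
\item When convergence is linear, a vanishing change of the starting point leaves every bit of the result unchanged with probability tending to one (Theorem~\ref{thm:forget}).
\item Under one more independence condition, the mean number of floating-point fixed points in the limit depends only on the Jacobian of $G$, however the body is coded (Theorem~\ref{thm:count}).
\end{enumerate}
Nothing is assumed about the rounding errors, and variables may be repeated. In \S\ref{sec:examples} we show that the assumptions hold for dense polynomial systems and work out two examples. The longer proofs are in the Appendix.

\emph{Related works:} The tools that followed \cite{dsc} give sound probabilistic error bounds for loop-free expressions \cite{paf,tao}. For convergent loops, Urabe \cite{urabe} observed that the computed iterates end in a cycle and bounded their error; see also \cite[Ch.~17]{higham}. Worst-case bounds on such cycles are classical for digital filters \cite{parker,sandberg}. Termination proofs for floating-point programs are studied in \cite{serebrenik}.

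The closest earlier work is that of Diamond and Vladimirov \cite{diamond}. They show that the quantization errors of a non-resonant map become independent and uniform as the grid is refined, over a \emph{fixed} number of iterations. Vladimirov \cite{vladimirov} and Guih\'eneuf \cite{guiheneuf} study rounded linear maps of the lattice through equidistribution on tori, and we use the same idea. Avelin \cite{avelin} studies absorption for rounded systems that receive a new Gaussian matrix at each step. We know of no earlier limit law for the termination of a deterministic floating-point loop. Our proof also borrows coupling from the past \cite{propp}, and the use of maximal sets of unmergeable states in work on the road colouring problem \cite{ckk,trahtman}.

\section{Loops and their tangent maps}\label{sec:loops}

\subsection{Syntax of the loop body}

We use binary floating-point numbers with $p$ mantissa bits and an unbounded exponent range. Rounding is to nearest with ties to even, so $u=2^{-(p+1)}$. For $r\ne0$ let $s(r)=2^{\lfloor\log_2|r|\rfloor+1}$ and $\ulp(r)=u\,s(r)$, and let $\ulp(0)=0$. We write $\RN$ for rounding to the nearest \emph{integer}, with ties to even.

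The body is a straight-line program. Its \emph{nodes} are the inputs, which are rounded once on entry, the state variables $y_1,\dots,y_d$, and instructions whose operands are earlier nodes:
\begin{align*}
&\textbf{Linear:}&& r_1\mathtt a+r_2\mathtt b+r_3\qquad(r_i\text{ dyadic rationals})\\
&\textbf{Nonlinear:}&& \mathtt{a\times b}\mid\mathtt{a\div b}\mid\mathtt{fma(a,b,c)}\mid\\
&&&\mathtt{c+(a-b)\times e}\mid\mathtt{c+(a-b)\div e}
\end{align*}
The last two instructions are called \emph{corrections}. They are executed as three rounded operations, and they let the body use a residual $\mathtt{a-b}$ that vanishes at the solution. Every other instruction is rounded once. There are $d$ designated \emph{outputs}. Let $\M$ be the set of nonlinear instructions that have a state variable among their ancestors.

Let $f_v(y,x)$ be the value of node $v$ in real arithmetic, and let $G(y,x)$ be the vector of outputs. The start is either a constant or part of the input $x$. From now on $y_n\in\R^d$ denotes the $n$th real iterate and $\hat y_n$ the computed one, where $\hat y_0$ is the rounding of $y_0$. Both sequences are continued for ever, and $T_p\le\infty$ is the iteration at which \eqref{eq:loop} stops.

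\subsection{Assumptions on the real iteration}

The input is a random vector $X$ with a density. Each assumption is required for almost every value $x$ of $X$.

\noindent\textbf{Assumption 0.} The real iterates converge to a point $y_*$. No divisor vanishes along the orbit or at $y_*$, and $A=\partial_yG(y_*,x)$ has spectral radius less than $1$.

The fixed point is then an analytic function of the input near $x$. So are the \emph{equilibrium values} $\bar f_v=f_v(y_*,x)$.

\noindent\textbf{Assumption 1.} Near $x$, no $\bar f_v$ is constant, and $\bar f_{\mathtt a}=\bar f_{\mathtt b}$ in every correction. If an integer combination of the $\bar f_v$ is constant near $x$, the constant is a dyadic rational.

\noindent\textbf{Assumption 2.} The loop is of one of two kinds.

(L) \emph{Linear convergence.} The matrix $A$ has a simple eigenvalue $\lambda\ne0$, with $\operatorname{Im}\lambda\ge0$, and all eigenvalues other than $\lambda,\bar\lambda$ are smaller in modulus. Then, locally uniformly in $x$,
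\begin{equation}\label{eq:approach}
y_n-y_*=\re(\lambda^n\xi)+o(|\lambda|^n),\qquad A\xi=\lambda\xi,
\end{equation}
with $\xi$ real if $\lambda$ is. Put $\beta_v=\partial_yf_v(y_*,x)\,\xi$. We require that the numbers $\lambda^j\beta_v$, for $v\in\M$ and $j\ge0$, be linearly independent over $\Q$. We also require that $\lambda(X)$ have a density on $\R$ on the event that it is real, and a density on $\C$ otherwise.

(Q) \emph{Quadratic convergence.} Here $d=1$, $A=0$ and $\partial_y^2G(y_*,x)\ne0$. The start is a coordinate of $X$ that the body does not read. The output is the last instruction, and it is a correction with $\mathtt c=y$. We require that $1$ and the numbers $\partial_yf_v(y_*,x)$, for $v\in\M$ other than the output, be linearly independent over $\Q$.

\subsection{The tangent map}

By Assumption 1, $s_v=s(\bar f_v)$ is constant near almost every $x$. The position of $\bar f_v$ in the floating-point grid is its \emph{phase}
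\[
\theta^p_v=\bar f_v/(us_v)\bmod 2\ \in[0,2).
\]
A floating-point number near $\bar f_v$ equals $\bar f_v+us_v(k-\theta_v^p)$ for an integer $k$, which we call its \emph{offset}. The offset has the same parity as the significand. Let $k^p_n$ be the vector of offsets of $\hat y_n$.

Let $H$ be the torus of those $\theta=(\theta_v)$, with entries in $\R/2\Z$, such that $\sum n_v\theta_v=0$ whenever the $n_v$ are integers and $\sum n_v\bar f_v/s_v$ is constant near $x$. Given $X$, let $\theta$ be uniform on $H$, with entries represented in $[0,2)$.

Let $c_{vw}$ be $s_w/s_v$ times the partial derivative of instruction $v$ with respect to its operand $w$, at the equilibrium values. Starting from integer values of the state variables, evaluate the other nodes by
\begin{equation}\label{eq:tangent}
k_v=\RN\Bigl(\theta_v+\sum_wc_{vw}(k_w-\theta_w)\Bigr),
\end{equation}
where the sum is empty for an input. The outputs define the \emph{tangent map} $F:\Z^d\to\Z^d$. It depends on $(X,\theta)$ but not on $p$.

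Our last assumption excludes behaviour like that of $y:=y+(b-a\times y)$, which can preserve the last bit of $y$ for ever when $\ulp(b)>\ulp(y)$.

\noindent\textbf{Assumption 3.} (i) Every path from a state variable to an output contains a node of $\M$.

(ii) Take any $\theta\in H$ and any two states $k,k'\in\Z^d$. Go through the body for both at once, using \eqref{eq:tangent} outside $\M$. At each $v\in\M$, \emph{choose} the integers $k_v,k'_v$, subject to one rule: if
\[
\Delta_v=\sum_wc_{vw}(k_w-k'_w)
\]
is an integer, then $k_v-k'_v=\Delta_v$. These choices can be made so that the two output vectors agree.

Given (i), there is a simple sufficient condition for (ii). Call a node \emph{exposed} if it is a state variable or can be reached from one through linear instructions alone. Suppose that, for each $v\in\M$, the number $1$ is not a rational combination of the $c_{vw}$ with $w$ exposed. Then we may choose $k_v=k'_v$ throughout. Indeed only exposed nodes will differ, so $\Delta_v$ is never a nonzero integer.

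\section{The limit law}

\subsection{How the loop arrives}

The map $F$ can have many fixed points and cycles, so we must say how the loop approaches them. During the approach, the real iterates displace the phases. We record these displacements as a \emph{drift}, which is a real array $\sigma_v(j)$ with $v\in\M$ and $j\in\Z$.

A drift extends to the other nodes as follows. It is zero at nodes that do not depend on the state. It equals $\sum_wc_{vw}\sigma_w(j)$ at a linear instruction $v$. Its vector $\sigma_y(j)$ of values at the state variables is the vector of values at the outputs at time $j-1$. By Assumption 3(i) this is well defined. Moreover there is a power of two $q$ such that every drift with values in $q\Z$ extends to even integers.

For $\varphi\in\R^\M$, let $F^\varphi$ be the map obtained by adding $\varphi_v$ to the argument of \eqref{eq:tangent} at each $v\in\M$, and rounding ties upwards at those nodes. A drift determines the vectors
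\begin{equation}\label{eq:phi}
\varphi_v(j)=\sigma_v(j)-\sum_wc_{vw}\sigma_w(j),\qquad v\in\M.
\end{equation}
A \emph{$\sigma$-run} is a sequence $(\kappa_j)_{j\in\Z}$ in $\Z^d$ such that
\[
\kappa_{j+1}=F^{\varphi(j)}(\kappa_j),\qquad \sup_j|\kappa_j-\sigma_y(j)|<\infty.
\]

We now specify an arrival time $n_p$ and a random drift $\sigma$, which is independent of $\theta$ given $X$.

In case (L), let $n_p=\lfloor\log u/\log|\lambda|\rfloor$ and
\[
\sigma_v(j)=\re(t\lambda^j\beta_v)/s_v .
\]
Here $\log|t|$ is uniform on $[0,\log(1/|\lambda|)]$. Independently, $t/|t|$ is uniform on $\{1\}$, on $\{\pm1\}$ or on the unit circle, according as $\lambda$ is positive, negative or non-real. By the chain rule, $\varphi(j)=0$ for all $j$. A $\sigma$-run is thus an orbit of the tangent map that comes in from infinity along the dominant eigenspace.

In case (Q), let $n_p$ be the first $n$ with $|y_n-y_*|\le u$. Let $\sigma_v(j)=0$ for $j\ge0$, and also for the output at $j=-1$. Let all other entries be independent and uniform on $[0,q)$. Then $\varphi(j)=0$ for $j\ge0$.

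\subsection{Main results}

\begin{theorem}\label{thm:limit}
Under Assumptions 0--3 there is almost surely exactly one $\sigma$-run $\kappa$. Let $T$ be the least $j$ with $\|\kappa_j-\kappa_{j-1}\|_\infty\le\tau$, where $j\ge1$ in case (Q), and let $T=\infty$ if there is none. As $p\to\infty$,
\[
\bigl(X,\theta^p,(k^p_{n_p+j})_{j\ge0},T_p-n_p\bigr)\to\bigl(X,\theta,(\kappa_j)_{j\ge0},T\bigr)
\]
in distribution, with the discrete topology on the last two components. In particular,
\[
\Pro{T_p<\infty}\to\Pro{T<\infty}.
\]
\end{theorem}

Because the topology is discrete, the theorem controls the entire infinite future of the loop. It therefore gives the limit laws of the length and amplitude of the final cycle. On termination it gives the limit law of the error in ulps, which is $\kappa_T-\theta_y$.

\textbf{Remark:} In case (L), another start in the same basin only rescales $\xi$. Multiplying $\xi$ by a nonzero scalar changes the law of $\kappa$ only by a shift of time, unless $\lambda>0$ and the scalar is negative. So the limiting outcome remembers at most the side from which $y_*$ was approached.

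The next result shows that small changes are forgotten exactly, and not only in distribution.

\begin{theorem}\label{thm:forget}
Suppose that Assumptions 0--3 hold in case (L). Let $\varepsilon_p\to0$ and $J_p\to\infty$. With probability tending to one, the following holds for every $0\le m\le n_p-J_p$ and every floating-point vector $\tilde y$ with
\[
|\tilde y-y_m|\le\varepsilon_p|\lambda|^m .
\]
If $\hat y_m$ is replaced by $\tilde y$, the new run merges with the original run before either meets the stopping test.
\end{theorem}

For instance, one may move the start by $1/p$, which is exponentially many ulps. One may also commit arbitrary errors of size $O(u)$ in the iterations before $n_p-J_p$. With probability tending to one, the loop returns the same bits after the same number of iterations, or enters the same cycle.

The third result is a formula of Kac--Rice type.

\begin{theorem}\label{thm:count}
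Suppose that Assumptions 0--3 hold. Suppose also that, near almost every $x$, the functions $\bar f_v$ with $v\in\M$ are linearly independent over $\Q$, modulo constants and the values of the nodes that do not depend on the state. Then
\[
\Exp{\#\{k:F(k)=k\}\mid X}=\frac1{\det(I-A)} .
\]
Consequently, for $\tau=0$,
\[
\lim_{p\to\infty}\Pro{T_p<\infty}\le\Exp{\min\{1,1/\det(I-A)\}}.
\]
\end{theorem}

For example, if all eigenvalues of $A$ have real part at most $-\gamma<0$, the last bound is at most $(1+\gamma)^{-d}$. Raising the precision does not repair such a loop.

\section{Examples}\label{sec:examples}

\subsection{Polynomial systems}

Let $g_i(y)=\sum_{1\le|\alpha|\le D}g_{i\alpha}y^\alpha$ for $i=1,\dots,d$. Compute each monomial of degree at least two once, as a smaller monomial times a variable. Then multiply by the coefficients and sum in any order, with or without fused multiply-adds. Consider the bodies
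\begin{align}
y&:=b+g(y),\label{eq:direct}\\
y&:=y+(b-g(y))\times\omega,\label{eq:residual}\\
y&:=y+(b-g(y))\div g'(y)\qquad(d=1,\ D\ge2),\label{eq:newton}
\end{align}
where all components are updated simultaneously and $g'$ is evaluated from the same monomials. For $D=1$, the first two are the general affine iteration and Richardson's iteration. The third is Newton's method.

\begin{proposition}\label{prop:poly}
Suppose that the coefficients $g_{i\alpha}$, the vector $b$, the start, and $\omega$ if present, have a joint density, and that Assumption 0 holds. Then each of \eqref{eq:direct}--\eqref{eq:newton} satisfies Assumptions 1--3. Moreover \eqref{eq:direct} satisfies the extra condition of Theorem~\ref{thm:count}.
\end{proposition}

\subsection{An affine loop}

Take $y:=\mathtt{fma}(a,y,b)$ with $y_0=0$, where $(a,b)$ has a density and $-1<a<0$. The assumptions hold with $\lambda=a$. The functions $1$, $a$, $b$ and $y_*=b/(1-a)$ are linearly independent, so the three phases are independent and uniform. Hence \eqref{eq:tangent} becomes
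\[
F(k)=\RN(\vartheta+a(k-\vartheta)),
\]
with $\vartheta$ uniform modulo $1$ given $(a,b)$.

This map is non-increasing, so it exchanges the least and the greatest fixed points $k_-\le k_+$ of $F^2$. An orbit coming from infinity is alternately at least $k_+$ and at most $k_-$, and it ends in $\{k_-,k_+\}$. The loop therefore fails to stop exactly when $F$ has a 2-cycle of amplitude greater than $\tau$.

Two integers at distance $r\ge1$ with midpoint $\vartheta+\mu$ form a cycle when
\[
2(1+|a|)\,|\mu|+(1-|a|)\,r<1 .
\]
Such a pair exists with probability
\[
\pi_r=\frac{\max\{0,\,1-(1-|a|)r\}}{1+|a|}.
\]
These events are nested for amplitudes of equal parity, and disjoint for amplitudes of opposite parity. Thus
\[
\Pro{T_p=\infty}\to\Exp{\pi_{\tau+1}+\pi_{\tau+2}} .
\]
For uniform $a$ this is positive for every $\tau$. For $\tau=0$ it equals $2-\log(128/27)\approx0.444$.

\subsection{Newton's square root}

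Take $y:=y+(x-y\times y)\div(2y)$ with $\tau=0$, where $x\in(1,4)$ and $y_0>0$ have a joint density. The assumptions are checked as for \eqref{eq:newton}. Put $h=2\sqrt x$ if $x<2$, and $h=\sqrt x$ if $x>2$. Then
\[
F(k)=\RN\bigl(k-\RN(h(k-\vartheta))/h\bigr),
\]
again with $\vartheta$ uniform modulo $1$. Since $h>1$, every value of $F$ is one of the two integers adjacent to $\vartheta$. So the loop stops exactly when $F$ has a fixed point.

If $x<2$, then $k$ is fixed when $|k-\vartheta|<3/(2h)$, and some $k$ always satisfies this. If $x>2$, the condition is $|k-\vartheta|<1/(2h)$, which has a solution with probability $1/\sqrt x$. For $x$ uniform on $(1,4)$,
\[
\Pro{T_p=\infty}\to\tfrac23(\sqrt2-1)\approx0.276 .
\]
Here $A=0$, so this example also shows that Theorem~\ref{thm:count} needs its extra condition.

\subsection{What is not covered}

The results come with no rate of convergence in $p$. They do not cover Newton's method in several variables, bodies containing branches, or a fixed matrix with only the right-hand side random.

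\appendix

Up to a null set, the inputs can be split into countably many small closed cubes, on each of which the $s_v$ and $H$ are constant and $y_*$ is analytic, as is $\lambda$ in case (L). We condition on one such cube. Constants $c,C>0$ may depend on it.

\subsection{Synchronization}

Fix $x$ and $\theta$. A \emph{word} is a finite sequence of vectors $\varphi\in\R^\M$. It acts on $\Z^d$ by composing the maps $F^\varphi$.

\begin{lemma}\label{lem:sync}
For every finite $S\subset\Z^d$ there are a length $K$ and a nonempty open set of words of length $K$, each of which maps $S$ to a single point.
\end{lemma}

\begin{proof}
We also consider positions inside the body. A \emph{configuration} at a position assigns integers to the state variables and to the earlier instructions. Nodes that do not depend on the state keep their values from \eqref{eq:tangent}. A word acts on a configuration by finishing the current iteration and then running further ones, and the result is a state.

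A \emph{clique} is a finite family of configurations at one position, no two of which are sent to the same state by any word. Executing an instruction, with any $\varphi_v$, turns a clique into a clique of the same size. Uniformly in $\varphi$,
\[
F^\varphi(k)-F^\varphi(k')=\tilde A(k-k')+O(1),
\]
where $\tilde A$ is similar to $A$. Long words therefore map any finite family into a set whose diameter is at most a fixed constant. So cliques have bounded size. Let $\nu$ be the largest size, and call a clique of that size \emph{maximum}.

\emph{Claim.} Consider a maximum clique just before $v\in\M$, with two marked members. Let $k_v,k'_v$ be values for them that obey the rule of Assumption 3(ii). Then all the other members can be given values at $v$ so that the result is again a maximum clique.

If $\Delta_v$ is an integer, it suffices to choose $\varphi_v$ so that the first marked member receives $k_v$. Suppose that it is not. Let $U$ consist of the members whose rounding argument at $v$ is congruent modulo $1$ to that of the first marked member. Let $V$ consist of the rest, so that $V$ contains the second marked member.

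As $\varphi_v$ increases, the results for $U$ jump together, and none of the results for $V$ jump at those points. Take $\varphi^-$ just below such a jump. For $l\in\Z$, let $U_l$ and $V_l$ be the successors of $U$ and $V$ when $\varphi_v=\varphi^-+l$. Looking at both sides of the jump shows that
\[
U_l\cup V_l\quad\text{and}\quad U_{l+1}\cup V_l
\]
are maximum cliques for every $l$.

We show that $U_i\cup V_j$ is a clique for all $i$ and $j$. Let $W$ be any word. Extend it to a word $W'$ under which the image $Z$ of the finite family $\bigcup_{|l|\le|i|+|j|}(U_l\cup V_l)$ is as small as possible. Then $Z$ is a clique, so $|Z|\le\nu$. Hence $W'$ maps every maximum clique in this family bijectively onto $Z$, and
\[
W'(U_l)=Z\setminus W'(V_l)=W'(U_{l+1})
\]
whenever $l$ and $l+1$ lie in the range considered. Thus $W'(U_i)=W'(U_j)$ is disjoint from $W'(V_j)$. So $W'$ is injective on $U_i\cup V_j$, and therefore $W$ is. A suitable choice of $i$ and $j$ gives the marked members any two prescribed values. This proves the claim.

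Suppose that $\nu\ge2$. Take a maximum clique of states, mark two members, and apply the claim along the choices provided by Assumption 3(ii). We reach a clique in which two members have equal outputs, which is absurd. So $\nu=1$, and any two states can be merged by a word. Merging one pair at a time collapses $S$.

Finally, ties in $\M$ are rounded upwards. Increasing the entries of the word by sufficiently small amounts therefore changes none of the finitely many roundings involved. This gives the open set.
\end{proof}

\begin{lemma}\label{lem:unique}
Almost surely there is at most one $\sigma$-run.
\end{lemma}

\begin{proof}
Condition on $(X,\theta)$. If $\eta$ is a drift with values in $q\Z$, then subtracting the even integers $\eta_v(j)$ from the node values turns $\sigma$-runs into $(\sigma-\eta)$-runs. This follows from \eqref{eq:tangent} and \eqref{eq:phi}, and it leaves $\kappa_j-\sigma_y(j)$ unchanged. So only $\sigma$ modulo $q$ matters.

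Fix an integer $R$, and consider runs with $|\kappa_j-\sigma_y(j)|\le R$ for all $j$. If $\sigma(n-1)\in(0,q)^\M$, then $\kappa_n$ lies in a finite set $S$ that does not depend on $n$ or $\sigma$. Apply Lemma~\ref{lem:sync} to $S$. By \eqref{eq:phi}, the map
\begin{multline*}
(\sigma(n-1),\sigma(n),\dots,\sigma(n+K-1))\\
\mapsto(\sigma(n-1),\varphi(n),\dots,\varphi(n+K-1))
\end{multline*}
is linear and unitriangular. Hence there is a nonempty open set $O$ in the torus $(\R/q\Z)^{|\M|(K+1)}$ with the following property. If the window $(\sigma(n-1),\dots,\sigma(n+K-1))$ lies in $O$, then all the runs considered agree from time $n+K$ on.

It remains to show that almost surely this happens for arbitrarily negative $n$. As $n\to-\infty$, a window of any fixed length tends in law to the uniform distribution on its torus. In case (Q) this is immediate. In case (L), a nontrivial character of the window equals $\exp(2\pi i\re(t\lambda^n\chi))$, where $\chi\ne0$ by Assumption 2. Since $t$ has a density and $|\lambda^n\chi|\to\infty$, its mean tends to zero by the Riemann--Lebesgue lemma.

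Apply this to $L$ consecutive disjoint windows. For any $n_0$, the probability that no window before $n_0$ lies in $O$ is then at most $(1-|O|)^L$, where $|O|$ is the Haar measure of $O$. As $L$ is arbitrary, that probability is zero. A union over $n_0$ and $R$ finishes the proof.
\end{proof}

\subsection{Distribution of the phases}

The actual displacements of the phases are
\[
\zeta^p_v(j)=\frac{f_v(y_{n_p+j},X)-\bar f_v}{us_v}.
\]
They obey the rules by which a drift is extended from $\M$. In case (L) let $\sigma^p=\zeta^p$. In case (Q), obtain $\sigma^p$ from $\zeta^p$ by reducing to $[0,q)$ those entries which are uniform in the definition of $\sigma$.

\begin{lemma}\label{lem:phases}
We have $(X,\theta^p,\sigma^p)\to(X,\theta,\sigma)$ in distribution, with the product topology on drifts. In case (Q), also $|y_{n_p-1}-y_*|/u\to\infty$ in probability.
\end{lemma}

\begin{proof}
Put $\ell=\log(1/u)$. Let $P$ and $Q$ be analytic on the cube and not both constant. For every integrable $\rho$,
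\begin{equation}\label{eq:osc}
\int\rho(x)\,e^{i\pi(P(x)/u+\ell Q(x))}\,dx\to0 .
\end{equation}
To see this, approximate $\rho$ in $L^1$ by smooth functions supported where $\nabla P\ne0$, or where $\nabla Q\ne0$ if $P$ is constant, and integrate by parts.

A character of $\theta^p$ is $e^{i\pi P/u}$ with $P=\sum n_v\bar f_v/s_v$. It is trivial on $H$ exactly when $P$ is constant. In that case $P$ is dyadic by Assumption 1, so the character equals $1$ for large $p$. Hence $(X,\theta^p)\to(X,\theta)$.

\emph{Case (L).} Let $t_p=\lambda^{n_p}/u$. By \eqref{eq:approach},
\[
\zeta_v^p(j)=\re(t_p\lambda^j\beta_v)/s_v+o(1).
\]
Put $a_p=\ell/\log(1/|\lambda|)$, with fractional part $\{a_p\}$. Then
\[
|t_p|=|\lambda|^{-\{a_p\}},\qquad\arg t_p=(a_p-\{a_p\})\arg\lambda .
\]
If $\lambda$ is real, consider $a_p$ modulo $2$. Otherwise consider $(a_p,a_p\arg\lambda/2\pi)$ modulo $\Z^2$. A nontrivial character of this variable has the form $e^{i\pi\ell Q}$, where $Q$ is a function of $\lambda$ with null level sets. Since $\lambda(X)$ has a density, $Q$ is not constant. By \eqref{eq:osc} the variable is asymptotically uniform and independent of $(X,\theta^p)$. This gives the stated law of $t$.

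\emph{Case (Q).} Fix the inputs other than $y_0$, which fixes $\theta^p$. By B\"ottcher's theorem \cite[\S9]{milnor}, there is a real analytic local coordinate $B$ with $B(0)=y_*$ and $G(B(z))=B(z^2)$.

As $G$ is a nonconstant rational function, almost every orbit in the basin enters $B((0,z_0))$, for a fixed small $z_0$. Split the basin according to the entry time $n_0$, and write $y_{n_0}=B(z)$. Then
\[
y_n=B\bigl(z^{2^{n-n_0}}\bigr)\qquad(n\ge n_0).
\]
An integrable weight in $y_0$ pushes forward to an integrable weight in $z$. By approximation, it suffices to treat $z$ uniform on a compact subinterval of $(0,z_0)$.

There $2^{n_p}$ is comparable to $\ell$, and $n_p$ is a monotone step function of $z$ with boundedly many steps. For fixed $R$, the set of $z$ for which some $|y_n-y_*|/u$ lies in $[1/R,R]$ has measure $O(1/\ell)$. Hence, in probability,
\[
|y_{n_p}-y_*|/u\to0,\qquad|y_{n_p-1}-y_*|/u\to\infty .
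\]
This deals with the entries of $\sigma$ that are zero.

Now take a nontrivial character of the other entries. Regard the output of each iteration as the state of the next, and let $j_0<0$ be the earliest time that is then involved. The character equals $\exp(i\Psi(z^N)/u)$, where $N=2^{n_p+j_0-n_0}$ and $\Psi$ is analytic near $0$ and independent of $p$. Later times contribute only quadratic and higher terms to $\Psi$, so $\Psi'(0)\ne0$ by Assumption 2.

For large $p$, the derivative $Nz^{N-1}\Psi'(z^N)/u$ is monotone on each step of $n_p$. Its modulus is at least $cN$, because $z^N\ge cu$. By van der Corput's first derivative test, the mean of the character is $O(1/N)$, which tends to zero. Dominated convergence in the other inputs completes the proof.
\end{proof}

\begin{lemma}\label{lem:ties}
Almost surely, no rounding argument of $F$ or of any $F^{\varphi(j)}$ is a half-integer at an input or at a nonlinear instruction, whatever the integer values of the operands.
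\end{lemma}

\begin{proof}
There are countably many cases, so fix a node $v$ and its operand values. Consider $F$ first. Each $\theta_v$ is uniform by Assumption 1, which settles the inputs.

For a correction, the argument is $k_{\mathtt c}+\rho(k_{\mathtt a}-k_{\mathtt b})$, where $\rho$ is a power of two times $\bar f_{\mathtt e}^{\pm1}$. Almost surely $\rho$ is irrational, and the argument is then not a half-integer.

For the other instructions it suffices that the linear form $\theta_v-\sum_wc_{vw}\theta_w$ be nonzero on the Lie algebra of $H$. That algebra contains the vector $((\bar f_w(x')-\bar f_w(x))/s_w)_w$ for every $x'$ near $x$. On this vector the form equals $1/s_v$ times the first-order Taylor remainder of the instruction. Write $a,b$ for the equilibrium operands at $x$, and $a',b'$ for those at $x'$. The remainder is $(a'-a)(b'-b)$ for a product or a fused multiply-add, and $(a'/b'-a/b)(1-b'/b)$ for a quotient. By Assumption 1 and analyticity it is nonzero for some $x'$.

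There remains case (Q) with $j<0$. Here it suffices that $\varphi_v(j)$ have no atoms given $(X,\theta)$. This is clear when $\sigma_v(j)$ is uniform. For the output at $j=-1$ we have $\varphi_v=-\sigma_y-\rho(\sigma_{\mathtt a}-\sigma_{\mathtt b})$. This is a linear form in the independent uniform entries, one of which is $\sigma_y$. The coefficient of $\sigma_y$ lies in $-1+\rho\,\Q$, so it is nonzero.
\end{proof}

\subsection{From the machine to the tangent map}

\begin{lemma}\label{lem:shadow}
For large $p$ we have $|\hat y_n-y_n|\le Cu$ for all $n$. In case (L), let $(\tilde y_n)$ be a machine run started at a time $m\le n_p$ with $|\tilde y_m-y_m|\le\varepsilon|\lambda|^m$, where $\varepsilon$ is small. Then $|\tilde y_n-y_n|\le C(\varepsilon|\lambda|^n+u)$ for all $n\ge m$.
\end{lemma}

\begin{proof}
Near the closure of the real orbit, the computed body is $G+O(u)$. In a suitable norm $G$ contracts near $y_*$, and only boundedly many iterates lie elsewhere. So a run that starts close to $y_m$ stays at distance $d_n\le C(r^{n-m}d_m+u)$ from $y_n$, for some $r<1$. This gives the first assertion.

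In case (L), take $r>|\lambda|$ and a norm in which $\|A\|=|\lambda|$. Then $\sum_{m\le n\le n_p}d_n\le C$, and
\[
d_{n+1}\le|\lambda|\,(1+C|\lambda|^n+Cd_n)\,d_n+Cu .
\]
The product of the bracketed factors over $n\le n_p$ is bounded, which proves the second assertion for $n\le n_p$. In particular $d_{n_p}\le Cu$, and the first estimate covers later times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Skorokhod's representation theorem we may use copies $X_p$ of $X$ for which the convergence in Lemma~\ref{lem:phases} is almost sure. Fix an outcome at which Lemmas~\ref{lem:unique} and~\ref{lem:ties} hold and no $\theta_v$ is zero.

Suppose that the body is run on a floating-point state within $O(u)$ of a real point $y=y_*+o(1)$. Put $\zeta_v=(f_v(y,X_p)-\bar f_v)/(us_v)$. Each computed value is within $O(u)$ of $f_v(y,X_p)$, so it lies in the binade of $\bar f_v$. Taylor expansion shows that the offsets satisfy
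\begin{equation}\label{eq:machine}
k_v=\RN\Bigl(\theta^p_v+\zeta_v+\sum_wc_{vw}(k_w-\theta_w^p-\zeta_w)+o(1)\Bigr).
\end{equation}
This includes corrections, whose first two results are $o(1)$ and so carry rounding errors $o(u)$.

At a linear instruction, where ties do occur, the term $o(1)$ is absent and the $\zeta$ terms cancel. For large $p$, the number $\theta_v^p-\sum_wc_{vw}\theta_w^p$ lies in the discrete group $2\Z+\sum_w2c_{vw}\Z$. It converges, so it eventually equals its limit. The machine and \eqref{eq:tangent} then perform exactly the same rounding.

Let $\eta^p=\zeta^p-\sigma^p$, which is a drift with values in $q\Z$, and put
\[
\kappa^p_j=k^p_{n_p+j}-\eta^p_y(j).
\]
By Lemma~\ref{lem:shadow}, $|\kappa_j^p-\sigma^p_y(j)|\le C$. For fixed $j$ and large $p$, the vectors $\kappa_j^p$ therefore lie in a finite subset of $\Z^d$.

Apply \eqref{eq:machine} with $y=y_{n_p+j}$, and subtract the even integers $\eta_v^p(j)$. Go through the nodes in order, using Lemma~\ref{lem:ties} at inputs and nonlinear instructions. We find that, for fixed $j$ and large $p$,
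\[
\kappa^p_{j+1}=F^{\varphi(j)}(\kappa^p_j).
\]
By a diagonal argument, every subsequence has a further subsequence that converges to a $\sigma$-run. So a $\sigma$-run $\kappa$ exists, and by Lemma~\ref{lem:unique} it is unique. Hence $\kappa^p_j=\kappa_j$ for each $j$ once $p$ is large.

The forward orbit $(\kappa_j)_{j\ge0}$ lies in a finite set. By \eqref{eq:machine} with $y=y_*$, the machine agrees with $F$ on this set for large $p$. Thus $k^p_{n_p+j}=\kappa_j$ holds for all $j\ge0$ simultaneously. In case (L) it holds for all $j\ge-J$, for any fixed $J$.

It remains to exclude early stopping. In case (L), \eqref{eq:approach} and $\xi\ne0$ give $|y_{n+1}-y_n|\ge c|\lambda|^n$ for all $n$, for inputs near $X$. Hence, for $n\le n_p-J$,
\begin{equation}\label{eq:early}
|\hat y_{n+1}-\hat y_n|\ge(c|\lambda|^{-J}-C)\,u,
\end{equation}
and the test fails if $J$ is large. In case (Q), the last assertion of Lemma~\ref{lem:phases} gives $\min_{n<n_p}|y_{n+1}-y_n|/u\to\infty$ in probability. So $T_p>n_p$ with probability tending to one. In both cases $T_p-n_p=T$ with probability tending to one.
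\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forget}]
Use the same coupling and the same outcome. Take any sequence of admissible perturbed runs, one for each $p$, with offsets $\tilde k^p_n$. For fixed $j$ and large $p$ we have $m\le n_p+j$, and Lemma~\ref{lem:shadow} gives
\[
|\tilde k^p_{n_p+j}-\sigma_y^p(j)|\le C(1+\varepsilon_p|\lambda|^j).
\]
As above, every subsequential limit is a $\sigma$-run, and so equals $\kappa$. For any fixed $J$, the perturbed and original runs therefore coincide from time $n_p-J$ on, once $p$ is large. Since $\varepsilon_p\to0$, the bound \eqref{eq:early} also holds for the perturbed run. So for large $J$ neither run has stopped by then.

The perturbations were arbitrary. Almost surely, then, the event in the theorem holds at $X_p$ for all large $p$. Its probability therefore tends to one.
\end{proof}

\subsection{Counting fixed points}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
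Fix $x$, and regard $z\in\R^\M$ as a drift that is constant in time. Its extension to all nodes lies in the Lie algebra of $H$. To see this, take a constant combination $\sum n_v\bar f_v/s_v$, and expand it in terms of the nodes of $\M$ and the nodes that do not depend on the state. By hypothesis all coefficients on $\M$ vanish, and so $\sum n_vz_v=0$.

We may therefore replace $\theta$ by $\theta+z$, with $z$ uniform on $[0,q)^\M$. Up to conjugation by a translation, and almost surely by Lemma~\ref{lem:ties}, this replaces $F$ by $F^\varphi$, where
\[
\varphi=(I-L)z,\qquad(Lz)_v=\sum_wc_{vw}z_w .
\]
Write $L=N+PQ$. Here $N$ is strictly triangular and records the dependence within one iteration, $Q$ maps the values on $\M$ to the outputs, and $P$ records the dependence of $\M$ on the state. The matrix $Q(I-N)^{-1}P$ is similar to $A$, so
\[
\det(I-L)=\det\bigl(I-(I-N)^{-1}PQ\bigr)=\det(I-A)>0 .
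\]

Fix $\theta$. By Assumption 3(i), values $m\in\Z^\M$ determine the outputs. Taking these as the state determines the vector $\Lambda(m)$ of the arguments of \eqref{eq:tangent} on $\M$. The fixed points of $F^\varphi$ correspond bijectively to those $m$ for which
\[
\varphi\in C_m:=m-\Lambda(m)+[-\tfrac12,\tfrac12)^\M .
\]
For $n\in\Z^\M$ we have $\Lambda(m+qn)=\Lambda(m)+qLn$, and hence $C_{m+qn}=C_m+q(I-L)n$. Summing over $n$ unfolds the cube $[0,q)^\M$ to all of $\R^\M$. The mean number of fixed points is thus
\[
q^{-|\M|}\sum_{m\bmod q}\operatorname{vol}\bigl((I-L)^{-1}C_m\bigr)=\frac1{\det(I-A)} .
\]
For $\tau=0$, the event $T<\infty$ requires a fixed point. Markov's inequality and Theorem~\ref{thm:limit} give the last assertion.
\end{proof}

\subsection{Verification for polynomial systems}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Since $b$ equals $y_*-g(y_*)$ or $g(y_*)$, we may use $y_*$ in place of $b$ as a local coordinate. Every $\bar f_v$ is then a nonzero polynomial without constant term. This gives Assumption 1.

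Fusing a product with an addition changes its value by an integer combination of earlier products and inputs. This affects none of the independence statements below, so we check them without fusing.

For \eqref{eq:direct}, the values on $\M$ are the distinct monomials $y_*^\alpha$ with $|\alpha|\ge2$, and $g_{i\alpha}y_*^\alpha$. The bare coordinate $y_{*,i}$ occurs only in $b_i$. This gives the condition of Theorem~\ref{thm:count}.

\emph{Assumption 3.} Part (i) is clear. For \eqref{eq:direct}, the only exposed nodes are the state variables. The derivatives with respect to them are nonconstant monomials in the local coordinates, so the sufficient condition of \S\ref{sec:loops} holds almost everywhere.

For \eqref{eq:residual} and \eqref{eq:newton}, suppose that two states differ in coordinate $l$. For each $i$, $\Delta_v$ is irrational at the instruction that multiplies this coordinate by its linear coefficient $g_{il}$. Choose a very large difference there. At the other nonlinear instructions before the outputs, choose the integer nearest to $\Delta_v$ as the difference. Then every residual differs between the two runs. So $\Delta_v$ is irrational at every output, and the outputs may be chosen equal.

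\emph{Assumption 2 for \eqref{eq:newton}.} The derivatives in question are multiples of the distinct nonconstant monomials $y_*^{\alpha-1}$ and $g_\alpha y_*^{\alpha-2}$ for $\alpha\ge2$, and $g_\alpha y_*^{\alpha-1}$ for $\alpha\ge1$. Together with $1$, they are linearly independent over $\Q$ at almost every input. Also $g''(y_*)\ne0$ almost everywhere.

\emph{Assumption 2 for \eqref{eq:direct} and \eqref{eq:residual}.} Let $J=g'(y_*)$, so that $A=J$ or $A=I-\omega J$. Use as local coordinates $y_*$, $\omega$, the entries of $J$, and the $g_{i\alpha}$ with $|\alpha|\ge2$. Almost surely these numbers are algebraically independent over $\Q$. Then so are the eigenvalues of $A$. They are therefore simple and nonzero, and two of them have equal modulus only if they are conjugate.

Shifting and scaling $A$ moves $\lambda$ in the directions $1$ and $\lambda$, so $\lambda(X)$ has the required density. As a function of the start, $\xi$ is analytic near $y_*$, with nonzero derivative at $y_*$. Preimages of null sets under the polynomial map $G$ are null, because $\det A\ne0$. So $\xi\ne0$ almost surely.

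No coordinate $\xi_j$ vanishes. Otherwise $A$ would share an eigenvalue with a principal submatrix of size $d-1$. That is a nontrivial polynomial condition, as a cyclic permutation matrix shows.

Put $w_{ij}=J_{ij}\xi_j$, and rescale $\xi$ so that $w_{11}=1$. Let $\mu=\lambda$ for \eqref{eq:direct} and $\mu=(1-\lambda)/\omega$ for \eqref{eq:residual}. Then
\[
\xi_i=\mu^{-1}\sum_jw_{ij},\qquad J_{ij}=w_{ij}/\xi_j .
\]
By counting transcendence degrees, we may replace the $d^2$ entries of $J$ in our algebraically independent list by $\lambda$ and the $w_{ij}$ other than $w_{11}$. In particular $\lambda$ is transcendental, and it suffices to show that the $\beta_v$ are linearly independent over $K=\Q(\lambda)$.

The $w_{ij}$ are independent over $K$, and so are the $\xi_i$. For \eqref{eq:residual} they are jointly independent, because of the factor $\omega$ in $\xi_i$. Write $\partial_\xi=\sum_j\xi_j\partial_j$. Evaluated at $y=y_*$, the $\beta_v$ are
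\begin{gather*}
\partial_\xi y^\alpha\quad\text{and}\quad g_{i\alpha}\partial_\xi y^\alpha\qquad(|\alpha|\ge2),\\
w_{ij}-\xi_j\sum_{|\alpha|\ge2}g_{i\alpha}\partial_jy^\alpha,
\end{gather*}
together with the $\lambda\xi_i$ in the case of \eqref{eq:residual}.

A relation over $K$ among these numbers is a polynomial identity in $y$ and the $g_{i\alpha}$ with $|\alpha|\ge2$. Setting $y=0$ shows that the second displayed family and the $\lambda\xi_i$ have zero coefficients. What remains says that $\partial_\xi P=0$, where
\[
P=\sum_{|\alpha|\ge2}\Bigl(P_\alpha+\sum_iP_{i\alpha}g_{i\alpha}\Bigr)y^\alpha,\qquad P_\alpha,P_{i\alpha}\in K .
\]
Since the $\xi_j$ are independent over $K$, every $\partial_jP$ vanishes. Thus $P=0$, and the relation is trivial.
\end{proof}

\end{document}
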